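# Perturbation of forecasts and its application to private kernel learning for many losses at once

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nie and Wang proved a learning rate for a perturbed kernel method with one convex Lipschitz loss. We show that a single $\epsilon$-differentially private release attains their rate, up to logarithmic factors, for many losses simultaneously. If the number of labels is fixed, it serves all convex Lipschitz losses. For $N$ losses, $k$ labels and $m$ samples, the largest excess empirical risk over a kernel ball is of order $\sqrt{\log k\,\log N/(m\epsilon)}$, whatever the input space, and this order cannot be improved. The proof perturbs a forecast of the labels by Gaussian processes and telescopes the normalizing constants of an exponential mechanism.

**Keywords:** differential privacy; convex risk minimization; reproducing kernel Hilbert space; omniprediction; error decomposition

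## 1 Introduction

A sensitive data set is seldom used for only one learning problem. One user wants a conditional median, another an extreme quantile, and a third a classifier with unequal costs. Each separately trained model uses up part of the privacy budget, in the following sense of Dwork *et al.* 2006 [2].

**Definition 1** A random algorithm $\mathcal A$ on $Z^m$ is $\epsilon$-differentially private if $\Pr\{\mathcal A(\mathbf z)\in\mathcal O\}\le e^\epsilon\Pr\{\mathcal A(\bar{\mathbf z})\in\mathcal O\}$ for all measurable $\mathcal O$ and all samples $\mathbf z,\bar{\mathbf z}$ that differ in one element.

This is also called pure privacy. Throughout, $1/m\le\epsilon\le1$, and $C,c$ are positive absolute constants.

Nie and Wang 2017 [1] add a Laplace variable $b$ to the regularized empirical risk minimizer $f_{\mathbf z}$ in a reproducing kernel Hilbert space (RKHS). Their Theorem 4 assumes one convex Lipschitz loss, a strongly convex regularizer $\Omega$, and an approximation error $D(\lambda)\le c_\beta\lambda^\beta$. It gives the excess risk $O(m^{-\beta/(2\beta+1)})$ at $\epsilon=m^{-\beta/(2\beta+1)}$.

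This theorem has two limitations. First, the loss, $\Omega$ and $\lambda$ are fixed before training. Second, scalar noise protects one value of the output (the private prediction model of Dwork and Feldman 2018 [3]) but does not protect the function. For example, take $X=\{0,1\}$, $K(x,x')=\mathbf 1\{x=x'\}$, the hinge loss and $\Omega=\|\cdot\|_K^2$. Suppose only the last record has $x=1$. Flipping its label changes $f_{\mathbf z}(1)-f_{\mathbf z}(0)$, and adding $b$ leaves this difference exposed.

Private release of a whole kernel predictor was studied by Chaudhuri *et al.* 2011 [4], Hall *et al.* 2013 [5], Bassily *et al.* 2022 [6] and Lee *et al.* 2025 [7]. For one convex Lipschitz loss under the weaker $(\epsilon,\delta)$-privacy, the optimal dimension-free rate is $(m\epsilon)^{-1/2}$ up to logarithms [8–10]. Dividing a pure privacy budget among $N$ losses would multiply such a rate by $\sqrt N$.

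The closest result for many losses is Ullman 2015 [11], which builds on private multiplicative weights [12]. It solves $N$ unconstrained generalized linear problems, which may arrive online, to empirical accuracy $\alpha$ from about $\epsilon^{-1}\sqrt{\log|Z|}\,(\alpha^{-3}+\alpha^{-2}\log N)$ records. It needs $\delta>0$ and a finite sample space $Z$. Under pure privacy, Fitzsimons 2026 [13] proved the conjectured rate $\sqrt{\log|Z|\log N/(m\epsilon)}$ for $N$ linear queries, and Zou 2026 [14] attained it in polynomial time. None of these three bounds is independent of the input space.

Without privacy, a forecast that serves many losses is an omnipredictor in the sense of Gopalan *et al.* 2022 [15], who derive this property from multicalibration [16]. Kernel versions appear in Vovk 2005 [17] and Dwork *et al.* 2024 [18]. Calibration against decision regions and thresholds is used in [19, 20]. Our passage from calibration to risk follows these ideas.

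We extend Theorem 4 of [1] from one loss to a whole family, with a release that satisfies Definition 1. For $N$ losses and $k$ labels, $O(\epsilon^{-1}\alpha^{-2}\log k\log N)$ records give empirical accuracy $\alpha$, with no dependence on the input space. For fixed $k$, one release has excess risk
$$O\Big((\log m)^{\beta/(1+\beta)}\,m^{-\beta/(2\beta+1)}\Big)\qquad\text{at }\ \epsilon=m^{-\beta/(2\beta+1)},$$
uniformly over all convex Lipschitz losses that satisfy the approximation condition. Theorems 4 and 5 state these results. The step that we believe to be new is the proof of Theorem 2.

## 2 Perturbation analysis for forecasts

Let $X$ be a compact metric space, $Y\subset[-M,M]$ and $Z=X\times Y$. The sample $\mathbf z$ consists of $m$ independent draws from $\rho$. We also write $\mathbf z$ for its empirical measure. Let $K$ be a Mercer kernel with RKHS $\mathcal H_K$ and $\kappa^2=\sup_xK(x,x)>0$.

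Denote by $H$ the RKHS of $\tilde K=(1+K/\kappa^2)/2$. It is separable, $\tilde K(x,x)\le1$, and
$$\|1\|_H\le\sqrt2,\qquad \|f\|_H\le\sqrt2\,\kappa\|f\|_K\quad(f\in\mathcal H_K).\tag{1}$$

Let $\Delta\subset\mathbb R^k$ be the probability simplex. We encode each label $y$ by a vector $\nu_y\in\Delta$; when $|Y|=k$, this is the point mass at $y$. A *forecast* is a measurable map $P:X\to\Delta$. A *test* is a measurable map $g:\Delta\to[-1,1]^k$. For a probability measure $\sigma$ on $Z$, put
$$\mu_g(P,\sigma)=\int_Z\big\langle\nu_y-P(x),\,g(P(x))\big\rangle\,\tilde K_x\,d\sigma\ \in H.$$
This is linear in $g$, and its norm is at most $2$ for a test. Given a finite set $\mathcal G$ of tests, the *calibration error* of a list $\mathbf P=(P_1,\dots,P_n)$ of forecasts is
$$V(\mathbf P,\sigma)=\max_{g\in\mathcal G}\Big\|\frac1n\sum_{j=1}^n\mu_g(P_j,\sigma)\Big\|_H .$$
A single forecast counts as a list of length one. We write $B=\log(2k)$ and $\ell=\log(e|\mathcal G|)$.

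For $p\in\Delta$, let $\tilde p$ be the average of $p$ and the uniform vector. Define
$$\phi(p,\nu)=-\sum_{a=1}^k\tilde\nu_a\log\tilde p_a\in[0,B],\qquad \Phi_\sigma(P)=\int_Z\phi(P(x),\nu_y)\,d\sigma .$$
For $h\in\mathbb R^k$, let $q\in\Delta$ be proportional to $(\tilde p_ae^{h_a})_a$. Let $S(p,h)$ be the unique $p'\in\Delta$ minimizing the relative entropy $\mathrm{KL}(\tilde p'\|q)$. This is a projected multiplicative weights step, and it is continuous in $(p,h)$.

**Lemma 1** *For all $p,\nu\in\Delta$ and $h\in\mathbb R^k$,*
$$\phi(p,\nu)-\phi(S(p,h),\nu)\ge\tfrac12\langle\nu-p,h\rangle-\tfrac12\|h\|_\infty^2 .$$

*Proof* The optimality condition at $p'=S(p,h)$ gives $\langle\tilde\nu-\tilde p',\log(\tilde p'/q)\rangle\ge0$. Hence $\langle\tilde\nu,\log(\tilde p'/q)\rangle\ge\mathrm{KL}(\tilde p'\|q)\ge0$. The left side of the claim is therefore at least
$$\langle\tilde\nu,\log(q/\tilde p)\rangle=\langle\tilde\nu,h\rangle-\log\sum_a\tilde p_ae^{h_a}\ge\langle\tilde\nu-\tilde p,h\rangle-\tfrac12\|h\|_\infty^2,$$
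by Hoeffding's lemma. Finally, $\tilde\nu-\tilde p=(\nu-p)/2$. □

Fix an orthonormal basis $(e_i)$ of $H$. For a real sequence $\xi$, set $G_\xi(x)=\sum_i\xi_ie_i(x)$, with value $0$ where the series diverges. We identify $w\in H$ with its coefficients $(w_i)$. If $\xi$ is a standard Gaussian sequence, then $G_{\xi+w}(x)$ is normal with mean $w(x)$ and variance $\tilde K(x,x)$.

For a step size $\eta>0$, the *move* $(g,\xi)$ takes $P$ to the forecast
$$P^{g,\xi}(x)=S\big(P(x),\ \eta\,G_\xi(x)\,g(P(x))\big).$$
Applying a move requires no access to the data. The next result measures its effect on $\Phi_\sigma$.

**Theorem 1** *Let $F(\xi)=\Phi_\sigma(P)-\Phi_\sigma(P^{g,\xi})$ and $\mu=\mu_g(P,\sigma)$, and let $\xi$ be standard Gaussian. For every $w\in H$,*
$$\mathbb EF(\xi+w)\ge\frac\eta2\langle w,\mu\rangle_H-\frac{\eta^2}2\big(1+\|w\|_H^2\big).\tag{2}$$
*Moreover, with $\tau=\eta^{-2}$,*
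$$\mathbb E\,e^{\tau F(\xi)}\ge\exp\Big(\frac{\tau}{16}\|\mu\|_H^2-\frac12\Big).\tag{3}$$

*Proof* Apply Lemma 1 at each $(x,y)$ and integrate. Since $\mathbb EG_{\xi+w}(x)=\langle w,\tilde K_x\rangle_H$ and $\mathbb EG_{\xi+w}(x)^2\le1+\|w\|_H^2$, we get (2).

The Cameron–Martin formula, Jensen's inequality and (2) give
$$\mathbb Ee^{\tau F(\xi)}=\mathbb E\exp\Big(\tau F(\xi+w)-\sum_iw_i\xi_i-\frac{\|w\|_H^2}2\Big)\ge\exp\Big(\frac{\sqrt\tau}2\langle w,\mu\rangle_H-\|w\|_H^2-\frac12\Big).$$
The choice $w=\sqrt\tau\,\mu/4$ yields (3). □

## 3 Differentially private learning algorithms

Let $P_0$ be the forecast that is uniform at every $x$. For a finite sequence $\omega$ of moves, let $P_\omega$ be the result of applying them in order to $P_0$. The map $(\omega,x)\mapsto P_\omega(x)$ is measurable. Let $\pi_j$ be the law of $j$ independent moves, each with $g$ uniform on $\mathcal G$ and $\xi$ an independent standard Gaussian sequence.

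**Algorithm I.** Put $\tau=m\epsilon/(2B)$, $\eta=\tau^{-1/2}$ and $T=\lceil m\epsilon\rceil$. Draw $j$ uniformly from $\{0,\dots,T-1\}$. Then draw $\omega$ from
$$\pi_{j,\mathbf z}(d\omega)=\frac{1}{Q_j}e^{-\tau\Phi_{\mathbf z}(P_\omega)}\,\pi_j(d\omega),\qquad Q_j=\int e^{-\tau\Phi_{\mathbf z}(P_\omega)}\,\pi_j(d\omega).$$
Release $\omega$, and with it the forecast $\mathbf P=P_\omega$.

This is an exponential mechanism [21]. Its usual analysis charges for the entropy of the whole sequence of moves. We only need that one further move is of little use, and for this we pay only for the entropy of that move.

**Theorem 2** *Algorithm I is $\epsilon$-differentially private. For every fixed sample $\mathbf z$,*
$$\mathbb E\,V(\mathbf P,\mathbf z)^2\le\frac{32\,B\ell}{m\epsilon}.$$

*Proof* Changing one record changes $\Phi_{\mathbf z}$ by at most $B/m$. Both $e^{-\tau\Phi_{\mathbf z}}$ and $Q_j$ then change by a factor at most $e^{\tau B/m}=e^{\epsilon/2}$. Neither $\pi_j$ nor the law of $j$ depends on the sample, so privacy follows.

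For the error, integrate over the last of $j+1$ moves and use (3):
$$\frac{Q_{j+1}}{Q_j}=\int\frac1{|\mathcal G|}\sum_{g\in\mathcal G}\mathbb E_\xi\,e^{\tau[\Phi_{\mathbf z}(P_\omega)-\Phi_{\mathbf z}(P_\omega^{g,\xi})]}\,d\pi_{j,\mathbf z}\ \ge\ \frac1{|\mathcal G|}\int e^{\tau V(P_\omega,\mathbf z)^2/16-1/2}\,d\pi_{j,\mathbf z}.$$
By Jensen's inequality,
$$\frac\tau{16}\int V(P_\omega,\mathbf z)^2\,d\pi_{j,\mathbf z}\le\log|\mathcal G|+\frac12+\log\frac{Q_{j+1}}{Q_j}.$$
Now average over $j$. Since $Q_T\le1$ and $Q_0\ge e^{-\tau B}$, the last term averages to
$$\frac1T\log\frac{Q_T}{Q_0}\le\frac{\tau B}T\le\frac12 .$$
Thus $\mathbb EV^2\le16\ell/\tau$, as claimed. □

**Remark 1** If $X$ is one point and the tests are constant vectors, then $V$ is the largest error on $|\mathcal G|$ linear queries. Theorem 2 thus contains the rate of [13] as a special case.

Extension to concentrated privacy is left as future work in [1], and our second algorithm treats it. We use the version of Bun and Steinke 2016 [22]. An algorithm is $\zeta$-zCDP if, on neighboring samples, its output laws have Rényi divergence at most $a\zeta$ for every order $a>1$. We need three facts from [22]:

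- $\epsilon$-differential privacy implies $\epsilon^2/2$-zCDP.
- A standard Gaussian whose mean has sensitivity $s$ is $s^2/2$-zCDP. This extends to Gaussian sequences because the divergence adds over independent coordinates.
- The parameters add under adaptive composition.

The algorithm is a kernel version of the two-player dynamics in [23, 24].

**Algorithm II.** Put $b=\lceil\sqrt{20\ell}/\epsilon\rceil$ and $T=\lfloor m/b\rfloor$. If $T=0$, release $P_0$. Otherwise take disjoint batches $\mathbf z^0,\dots,\mathbf z^{T-1}$ of size $b$, and set $\eta=\sqrt{B/T}$ and $\theta=\frac12\sqrt{\ell/T}$. For $u\in H$, define
$$\psi(u)=\sqrt{1+\theta^2\|u\|_H^2},\qquad w(u)=\theta u/\psi(u).$$
In round $j=0,\dots,T-1$:

1. Compute $U_g^j=\sum_{i<j}\mu_g(P_i,\mathbf z^i)$ for each test $g$.
2. Draw $g$ with probability $q_g^j$ proportional to $\exp\psi(U_g^j)$.
3. Release the move $(g,\xi+w(U_g^j))$, with a fresh standard Gaussian $\xi$, and apply it to $P_j$ to get $P_{j+1}$.

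The output is $\mathbf P=(P_0,\dots,P_{T-1})$.

**Theorem 3** *Algorithm II is $\epsilon^2/2$-zCDP, and $\mathbb E\,V(\mathbf P,\rho)\le C(B\ell)^{3/4}/\sqrt{m\epsilon}$.*

*Proof* If $T=0$, then $m\epsilon\le C\sqrt\ell$ and the bound follows from $V\le2$. Let $T\ge1$. We have $\nabla\psi=\theta w$, $\|w\|_H\le1$ and $0\preceq\nabla^2\psi\preceq\theta^2I$. So $\psi$ and $w$ are both $\theta$-Lipschitz.

Fix the moves released before round $j$. Changing one record shifts each $U_g^j$ by at most $4/b$. The draw of $g$ is then $(8\theta/b)$-differentially private, and the Gaussian mean has sensitivity $4\theta/b$. The total zCDP parameter is at most $40T\theta^2/b^2\le\epsilon^2/2$.

For the error, put $A_j=\sum_gq_g^j\langle w(U_g^j),\mu_g(P_j,\rho)\rangle_H$. Summing (2) over the rounds with $\sigma=\rho$ gives
$$\sum_j\mathbb EA_j\le2B/\eta+2\eta T=4\sqrt{BT}.$$

Let $\Theta(U)=\log\sum_g\exp\psi(U_g)$. Then $\Theta(0)=\ell$ and $\Theta(U)\ge\theta\max_g\|U_g\|_H$. Suppose $\max_g\|W_g\|_H\le d$. The second derivative of $\Theta$ along $W$ is an average of second derivatives of $\psi$ plus a variance of first derivatives, so it is at most $2\theta^2d^2$. Hence
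$$\Theta(U+W)\le\Theta(U)+\langle\nabla\Theta(U),W\rangle+\theta^2d^2.\tag{4}$$

Apply (4) to $U^j$ and $W_g=\mu_g(P_j,\mathbf z^j)$, with $d=2$. The batch $\mathbf z^j$ is independent of $(P_j,U^j)$, so the linear term has mean $\theta\,\mathbb EA_j$. Therefore
$$\mathbb E\max_g\|U_g^T\|_H\le\ell/\theta+4\sqrt{BT}+4\theta T=4\sqrt{BT}+4\sqrt{\ell T}.$$

Next apply (4), with $d=4$, to the martingale with increments $\mu_g(P_j,\rho)-\mu_g(P_j,\mathbf z^j)$. The linear term now has mean zero. The expected maximum over $g$ of the norm of its final value is thus at most $\ell/\theta+16\theta T=10\sqrt{\ell T}$.

Adding the two bounds gives $\mathbb EV(\mathbf P,\rho)\le(4\sqrt B+14\sqrt\ell)/\sqrt T$. It remains to note that $1/T\le2b/m\le C\sqrt\ell/(m\epsilon)$. □

## 4 Error analysis

Let $\mathcal L$ be a family of measurable losses $L:\mathbb R\times Y\to[0,\infty)$. Each is convex and $C_L$-Lipschitz in its first variable and satisfies $L(0,y)\le B_0$. The constants $C_L$ and $B_0$ are common to the family. We treat four cases, each with a factor $\Lambda$.

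| Case | Labels | Losses | $\Lambda$ |
|---|---|---|---|
| (A) | $k$ values | any $N$ such losses | $\log(2k)\log(2N)$ |
| (B) | $k$ values | all such losses | $k^4\log(2k)\log(2m\epsilon)$ |
| (C) | real | $C_L$-Lipschitz in $y$, with a net of size $N$ | $\log(2m\epsilon)\log(2N)$ |
| (D) | real | one loss, with no regularity in $y$ | $\log(2m\epsilon)$ |

In (C), a net is a subfamily such that each $L\in\mathcal L$ differs from one of its members by at most $C_L(M+|t|)/\sqrt{m\epsilon}$ at every $(t,y)$. Case (D) is the setting of [1].

A loss is *clippable* if each $L(\cdot,y)$ has a minimizer in $[-M,M]$. The hinge, pinball and Huber losses are clippable. We call a radius $R$ *admissible* if $\kappa R\le M$. In cases (A)–(C), every $R$ is admissible once we restrict attention to clippable losses.

Write $\mathcal E_{L,\sigma}(f)=\int_ZL(f(x),y)\,d\sigma$ and $\mathcal E_L=\mathcal E_{L,\rho}$. For a predictor $\hat f$ and a comparison function $f$, we decompose
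$$\mathcal E_L(\hat f)-\mathcal E_L(f)=\big[\mathcal E_L(\hat f)-\mathcal E_{L,\mathbf z}(\hat f)\big]+\big[\mathcal E_{L,\mathbf z}(\hat f)-\mathcal E_{L,\mathbf z}(f)\big]+\big[\mathcal E_{L,\mathbf z}(f)-\mathcal E_L(f)\big].$$
Privacy controls the outer terms, even when $L$ is chosen after the release. Calibration controls the middle term.

### 4.1 Bounds for the sample errors

The following fact appears in the proof of [1, Theorem 3].

**Lemma 2** *Let $\omega$ be the output of an $\epsilon$-differentially private algorithm, and let $\chi(\omega,z)\ge0$ be measurable. Then $\mathbb E\int_Z\chi(\omega,z)\,d\rho$ and $\mathbb E\frac1m\sum_i\chi(\omega,z_i)$ are within a factor $e^\epsilon$ of each other.*

*Proof* Let $\omega'$ be the output when $z_i$ is replaced by an independent copy. Conditioning on both samples shows that $\mathbb E\chi(\omega,z_i)$ and $\mathbb E\chi(\omega',z_i)$ are within a factor $e^\epsilon$. Moreover, $\omega'$ is independent of $z_i$ and has the law of $\omega$. □

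### 4.2 Error estimate for the decision rules

**Proposition 1** *Let $a=k$ in case (B) and $a=1$ otherwise. There are an encoding $\nu$, a set $\mathcal G$ of tests with $a^2B\ell\le C\Lambda$, and measurable rules $r_L:\Delta\to[-M,M]$ with the following property. For a list $\mathbf P=(P_1,\dots,P_n)$, put*
$$f_{\mathbf P,L}(x)=\frac1n\sum_{j=1}^nr_L(P_j(x)).$$
*Then for every $\sigma$, every $L\in\mathcal L$, every admissible $R$ and every $\|f\|_K\le R$,*
$$\mathcal E_{L,\sigma}(f_{\mathbf P,L})-\mathcal E_{L,\sigma}(f)\le C\,a\,C_L(M+\kappa R)\Big(V(\mathbf P,\sigma)+\frac1{\sqrt{m\epsilon}}\Big).\tag{5}$$

*Proof* We treat the cases in turn.

(A) Regard $L(t,\cdot)$ and its one-sided derivatives $L'_\pm(t)$ in $t$ as vectors in $\mathbb R^k$. Order the pairs $(t,\vartheta)\in[-M,M]\times[0,1]$ lexicographically. The vector of subgradients
$$d(t,\vartheta)=(1-\vartheta)L'_-(t)+\vartheta L'_+(t)$$
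lies in $[-C_L,C_L]^k$, and each of its coordinates is nondecreasing in this order.

For $p\in\Delta$, select the first pair with $\langle p,d(t,\vartheta)\rangle\ge0$, or $(M,1)$ if there is none. A first such pair exists whenever any does, because $L'_+$ is right-continuous. Let $t(p)$ and $d(p)$ be the selected point and vector.

If $t(p)>-M$, then $\langle p,L'_-(t(p))\rangle\le0$. Consequently, $\langle p,d(p)\rangle$ can be positive only at the pair $(-M,0)$, and negative only at $(M,1)$. Neither happens for a clippable loss, since then $L'_-(-M)\le0\le L'_+(M)$. Hence $\langle p,d(p)\rangle(t(p)-u)\le0$ for $|u|\le M$, and for all real $u$ if $L$ is clippable. For these $u$ and all $\nu\in\Delta$, convexity gives
$$\big\langle\nu,\,L(t(p),\cdot)-L(u,\cdot)\big\rangle\le\langle\nu-p,\,d(p)\rangle\,(t(p)-u).\tag{6}$$

Take $r_L=t(\cdot)$. Apply (6) with $p=P_j(x)$, $\nu=\nu_y$ and $u=f(x)$. Integrating and averaging over $j$, with convexity once more, we bound the left side of (5) by
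$$\frac1n\sum_j\Big(\langle1,\mu_{td}(P_j,\sigma)\rangle_H-\langle f,\mu_d(P_j,\sigma)\rangle_H\Big).\tag{7}$$
Let $\mathcal G$ contain the two tests $d/C_L$ and $td/(MC_L)$ for each loss. By (1), the quantity (7) is at most $\sqrt2\,C_L(M+\kappa R)V(\mathbf P,\sigma)$. Also $|\mathcal G|\le2N$.

(B) Let $J=\lceil m\epsilon\rceil$ and $\Delta_J=\Delta\cap J^{-1}\mathbb Z^k$. Fix a measurable rounding $p\mapsto\bar p\in\Delta_J$ with $\|p-\bar p\|_1\le k/J$. Let $\mathcal G$ consist of the maps
$$p\mapsto s\,\mathbf 1\{\langle\bar p,v\rangle<0\},\qquad s\in\{-1,1\}^k,\ v\in\mathbb R^k.$$
Homogeneous halfspaces have VC dimension at most $k$. Sauer's lemma therefore gives $|\mathcal G|\le2^k(|\Delta_J|+1)^k\le2^k(J+1)^{k^2}$, so $k^2B\ell\le C\Lambda$.

Take $r_L(p)=t(\bar p)$. Apply (6) at $\bar p$, and then replace $\nu-\bar p$ by $\nu-p$. At a cost of $C_L(M+\kappa R)k/J$, we obtain (7) with $d$ and $td$ evaluated at $\bar p$. We now express these two maps through $\mathcal G$.

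List in increasing order the distinct pairs selected by points of $\Delta_J$. Let $(t_i,d_i)$, $i=0,\dots,I$, be their points and vectors. For $i\ge1$, monotonicity shows that the pair selected by $\bar p$ has index at least $i$ exactly when $\langle\bar p,d_{i-1}\rangle<0$. Thus
$$d(\bar p)=d_0+\sum_{i=1}^I(d_i-d_{i-1})\,\mathbf 1\{\langle\bar p,d_{i-1}\rangle<0\}.$$
The same identity holds for $t(\bar p)d(\bar p)$, with coefficients $t_0d_0$ and $t_id_i-t_{i-1}d_{i-1}$.

By monotonicity, $\sum_i\|d_i-d_{i-1}\|_\infty\le2kC_L$ and $\sum_i|t_i-t_{i-1}|\le2M$. So the sup norms of the coefficients sum to at most $3kC_L$ in the first identity and $5kMC_L$ in the second. Every vector is its sup norm times a convex combination of sign vectors, and the constant sign vectors belong to $\mathcal G$. Since $\mu_g$ is linear in $g$, the quantity (7) is at most $5\sqrt2\,kC_L(M+\kappa R)V(\mathbf P,\sigma)$.

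(C) Divide $[-M,M]$ into $\lceil m\epsilon\rceil$ equal intervals. Replace each label by a fixed member of $Y$ from its interval, and each loss by its representative in the net. Then apply (A). These replacements change the left side of (5) by at most $7C_L(M+\kappa R)/\sqrt{m\epsilon}$.

(D) Let $\Xi_y$ be a random point of $[-M,M]$ with $\Pr\{\Xi_y\le t\}=\frac12(1+L'_+(t,y)/C_L)$ for $-M\le t<M$. Comparing right derivatives shows that $L(t,y)-C_L\mathbb E|t-\Xi_y|$ is constant in $t\in[-M,M]$.

Round $\Xi_y$ to the midpoint of its interval in the division used for (C), and let $\nu_y$ be the resulting law. Inequality (6) holds for all $\nu\in\Delta$, so the proof of (A) applies to $C_L$ times the absolute loss on the midpoints. Rounding costs at most $2C_LM/(m\epsilon)$. □

### 4.3 Total error bound

Run the algorithms with the encoding and tests of Proposition 1. Define the largest excess risk over the family by
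$$\mathcal R_R(\mathbf P,\sigma)=\sup_{L\in\mathcal L}\Big\{\mathcal E_{L,\sigma}(f_{\mathbf P,L})-\min_{\|f\|_K\le R}\mathcal E_{L,\sigma}(f)\Big\}.$$
The minimum is attained because the ball is compact in $C(X)$.

For fixed $\sigma$ and list length, a countable subfamily suffices in this supremum, so it is measurable. In (B), each term is an affine function of the finitely many joint probabilities of the rounded forecasts and the label. In (C), there are only $N$ rules, and the losses form a separable set under uniform convergence on bounded sets.

**Theorem 4** *In each of the cases (A)–(D), Algorithm I releases the whole family $(f_{\mathbf P,L})_{L\in\mathcal L}$ with $\epsilon$-differential privacy. For every $\rho$ and every admissible $R$,*
$$\mathbb E\,\mathcal R_R(\mathbf P,\rho)\le C\,C_L(M+\kappa R)\sqrt{\frac{\Lambda}{m\epsilon}}+7B_0\epsilon.\tag{8}$$
*For every fixed sample, $\mathbb E\,\mathcal R_R(\mathbf P,\mathbf z)$ is bounded by the first term alone.*

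*Algorithm II releases such a family with $\epsilon^2/2$-zCDP, and*
$$\mathbb E\,\mathcal R_R(\mathbf P,\rho)\le C\,C_L(M+\kappa R)\frac{\Lambda^{3/4}}{\sqrt{m\epsilon}}.\tag{9}$$

*Proof* The predictors are functions of the released moves, so they inherit their privacy. The empirical bound follows from (5) with $\sigma=\mathbf z$ and Theorem 2. Inequality (9) follows from (5) with $\sigma=\rho$ and Theorem 3.

For (8), by monotone convergence it suffices to take the supremum over a finite subfamily. Let $f_L$ minimize $\mathcal E_L$ on the ball, so that $\mathcal E_L(f_L)\le B_0$. Let $\hat L$ be the first loss that maximizes $\mathcal E_L(f_{\mathbf P,L})-\mathcal E_L(f_L)$. As $\rho$ is fixed, $\hat L$ is a function of $\omega$ alone.

Let $E$ be the expectation of the right side of (5) with $\sigma=\mathbf z$. Lemma 2, then (5), then Lemma 2 again give
$$\mathbb E\,\mathcal E_{\hat L}(f_{\mathbf P,\hat L})\le e^\epsilon\,\mathbb E\,\mathcal E_{\hat L,\mathbf z}(f_{\mathbf P,\hat L})\le e^\epsilon\big(\mathbb E\,\mathcal E_{\hat L,\mathbf z}(f_{\hat L})+E\big)\le e^{2\epsilon}\,\mathbb E\,\mathcal E_{\hat L}(f_{\hat L})+eE.$$
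Subtract $\mathbb E\,\mathcal E_{\hat L}(f_{\hat L})$, use $e^{2\epsilon}-1\le7\epsilon$, and bound $E$ by Theorem 2. □

We now put the result in the form of [1]. Let $\Omega:\mathcal H_K\to[0,\infty)$ be $\gamma$-strongly convex. Let $\mathcal E_L^*$ be the infimum of $\mathcal E_L$ over all measurable functions, and put
$$D_L(\lambda)=\inf_{f\in\mathcal H_K}\big\{\mathcal E_L(f)-\mathcal E_L^*+\lambda\Omega(f)\big\}.$$
Fix $0<\beta<1$ and $c_\beta>0$. Let $\mathcal L_\beta$ be the set of $L\in\mathcal L$ with $D_L(\lambda)\le c_\beta\lambda^\beta$ for $0<\lambda\le1$. The algorithm need not know this set.

**Theorem 5** *Assume $\Lambda\le m\epsilon$, and put*
$$\lambda=\Big(\frac{\Lambda}{m\epsilon}\Big)^{\frac1{1+\beta}},\qquad R^2=\frac4\gamma\big(2c_\beta+\Omega(0)\big)\lambda^{\beta-1}.$$
*If $R$ is not admissible, increase $M$ to $\kappa R$. Then Algorithm I satisfies*
$$\mathbb E\sup_{L\in\mathcal L_\beta}\big\{\mathcal E_L(f_{\mathbf P,L})-\mathcal E_L^*\big\}\le\tilde C\Big[\Big(\frac{\Lambda}{m\epsilon}\Big)^{\frac\beta{1+\beta}}+\epsilon\Big].$$
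*Here $\tilde C$ depends only on $C_L,B_0,\kappa,\gamma,c_\beta,\Omega(0)$ and the original $M$. At $\epsilon=m^{-\beta/(2\beta+1)}$, the bound is $O\big(\Lambda^{\beta/(1+\beta)}m^{-\beta/(2\beta+1)}\big)$.*

*Proof* For $L\in\mathcal L_\beta$, choose $f$ with $\mathcal E_L(f)-\mathcal E_L^*+\lambda\Omega(f)\le2c_\beta\lambda^\beta$. Strong convexity gives
$$0\le\Omega(f/2)\le\tfrac12\Omega(f)+\tfrac12\Omega(0)-\tfrac\gamma8\|f\|_K^2,$$
so $\|f\|_K\le R$. The supremum is therefore at most $\mathcal R_R(\mathbf P,\rho)+2c_\beta\lambda^\beta$. Apply (8), noting that $\sqrt{\Lambda/(m\epsilon)}=\lambda^{(1+\beta)/2}\le\lambda^\beta$ and that $R\lambda^{(1+\beta)/2}$ is a constant multiple of $\lambda^\beta$. □

For clippable losses in cases (A)–(C), neither the release nor the predictors depend on $\Omega$, $\lambda$ or $\beta$. In case (B), the release does not depend on the losses or on $M$ either.

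### 4.4 Lower bounds

The following bounds adapt standard arguments: orthogonal inputs as in [9, 10], and packing as in [25].

**Theorem 6**

*(i) Let $0<\beta<1$. There are a kernel and a clippable loss, with two labels and $\kappa=M=C_L=B_0=1$, such that the following holds. Every $\epsilon$-differentially private algorithm has expected excess risk at least $c(m\epsilon)^{-\beta/(1+\beta)}$ for some $\rho$ with $D_L(\lambda)\le\lambda^\beta$, where $\Omega=\|\cdot\|_K^2$.*

*(ii) Suppose $m\epsilon\ge C$, $\min\{k,N\}\ge(m\epsilon)^3$ and $\log k\log N\le m\epsilon$. There is an instance of case (A), with $\kappa=M=C_L=B_0=R=1$, such that the following holds. For every $\epsilon$-differentially private algorithm and some $\rho$, the expected largest excess risk is at least $c\sqrt{\log k\log N/(m\epsilon)}$.*

*Proof* (i) Let $n=\lceil m\epsilon\rceil$ and $h=n^{-\beta/(1+\beta)}$. Take $X=\{1,\dots,n\}$, $K(i,j)=\mathbf 1\{i=j\}$, $Y=\{-1,1\}$ and $L(t,y)=|t-hy|$. For $s\in\{-1,1\}^n$, let $\rho_s$ be uniform on the points $(i,s_i)$. Then $\mathcal E_L^*=0$. The functions $0$ and $hs$ show that
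$$D_L(\lambda)\le\min\{h,\lambda h^2n\}\le h^{1+\beta}n^\beta\lambda^\beta=\lambda^\beta .$$

Let $s,s'$ differ only at $i$, and draw their samples with the same inputs. The samples differ in $W$ records, where $\mathbb EW=m/n$. Given the inputs, group privacy and the triangle inequality show that the two expected losses at $i$ sum to at least $2he^{-\epsilon W}$. By Jensen's inequality, $\mathbb Ee^{-\epsilon W}\ge1/e$. Averaging over $i$ and $s$ gives risk at least $h/e$.

(ii) Let $X$ be one point and $K=1$. Put $v=\lfloor\sqrt k\rfloor$ and $n=\lceil4(m\epsilon+1)/\log v\rceil$. The hypotheses give $v\ge16$, $\log N\le n\le v$ and $n\le Cm\epsilon/\log k$. Identify $\{1,\dots,n\}\times\{1,\dots,v\}$ with a subset of $Y$.

Greedy selection gives a set $\mathcal C\subset\{1,\dots,v\}^n$ with pairwise Hamming distances at least $n/2$ and
$$|\mathcal C|\ge v^{n/2}2^{-n}\ge v^{n/4}\ge e^{m\epsilon+1}.$$
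For $s\in\mathcal C$, let $\rho_s$ be uniform on the labels $(i,s_i)$.

Choose $q:Y\to\{-1,1\}$ uniformly at random. For $s\ne s'$, its means under $\rho_s$ and $\rho_{s'}$ are $(S_0+S_1)/n$ and $(S_0+S_2)/n$. Here $S_0,S_1,S_2$ are independent sums of at most $n$ random signs, and the last two have at least $n/2$ terms.

A sum of $d$ random signs is at least $u$ with probability at least $ce^{-Cu^2/d}$ when $0\le u\le d/2$. Take $u=c_0\sqrt{n\log N}$ with a small absolute constant $c_0$. Using also Chebyshev's inequality, and that $N$ is large, we get
$$\Pr\{|S_0|\le u/2,\ S_1\ge u,\ S_2\le-u\}\ge N^{-1/2}.$$
On this event the two means are at least $h$ and at most $-h$, where $h=u/(2n)$. Since $v^{2n}e^{-\sqrt N}<1$, a union bound yields $N$ functions $q$ among which every pair $s\ne s'$ is separated in this way.

Use the losses $|t-q(y)|$. For a separating $q$, a prediction $t\le0$ has excess risk at least $h$ under $\rho_s$, and a prediction $t\ge0$ has excess risk at least $h$ under $\rho_{s'}$. So the sets $\mathcal O_s$ of outputs with largest excess risk below $h$ under $\rho_s$ are disjoint.

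Suppose the expected largest excess risk were at most $h/2$ for every $s$. Then $\mathcal O_s$ would have probability at least $1/2$ under $\rho_s$. By group privacy, it would have probability at least $e^{-m\epsilon}/2$ on any fixed sample. Summing over $s$ gives $e/2\le1$, a contradiction. Finally, $h\ge c\sqrt{\log k\log N/(m\epsilon)}$. □

## 5 Applications

### 5.1 Private quantile and least squares regression

Let $Y=[-M,M]$. Let $\mathcal L$ contain all pinball losses
$$L_\alpha(t,y)=\alpha(y-t)+(t-y)_+,\qquad0\le\alpha\le1.$$
Add the Huber loss that equals $(t-y)^2$ for $|t-y|\le2M$ and continues along its tangents beyond that range. These losses are clippable, and Lipschitz in both variables with $C_L=\max\{1,4M\}$. Since $|L_\alpha-L_{\alpha'}|\le|\alpha-\alpha'|(M+|t|)$, case (C) applies with $\Lambda\le C\log^2(2m\epsilon)$. One release therefore estimates every conditional quantile function, with the risk bound of Theorem 5.

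The same release serves least squares. The Huber loss is at most the square loss, and the two agree for predictions in $[-M,M]$. They thus have the same minimal risk and give our predictor the same risk, while the Huber approximation error is no larger.

If the square loss satisfies $D(\lambda)\le c_\beta\lambda^\beta$, we obtain the exponent $\beta/(2\beta+1)$ for both the excess risk and $\epsilon$, up to logarithms. Section 5.1 of [1] has the exponent $2\beta/(3\beta+3)$ for both, which is smaller for every $\beta<1$.

### 5.2 Private classification

Let $Y=\{-1,1\}$. Case (B) gives $\Lambda\le C\log(2m\epsilon)$, and the data holder needs to know only $K$ and $\epsilon$. After the release, a user may choose the hinge loss with any class weights, the logistic loss, or any other nonnegative convex Lipschitz loss. The user rounds $P_\omega(x)$ and solves a one-dimensional convex problem. The choice of loss may depend on the release, because the supremum in Theorem 5 is inside the expectation.

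For the unweighted hinge loss, the excess misclassification error of $\operatorname{sgn}f$ is at most the excess hinge risk of $f$ (Zhang 2004 [26]). The bound of Theorem 5 therefore also holds for that error.

## 6 Results and conclusions

The rate in Theorem 4 of [1] can be attained, up to logarithmic factors, for a large family of losses by one release that is private as a whole. With finitely many labels, the family can consist of all convex Lipschitz losses. By Theorem 6, the exponent of $m\epsilon$ in Theorem 5 is optimal whenever $\epsilon\le m^{-\beta/(2\beta+1)}$, even for a single known loss. The product of logarithms in case (A) is also necessary.

Three questions remain open.

1. Like the bound in [1], our population bound under pure privacy contains a term of order $\epsilon$. We remove this term only under concentrated privacy.
2. We make no claim that Algorithm I can be run in polynomial time.
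3. For real labels we need a net of the losses. We do not know whether all convex losses that are Lipschitz in both variables can be served at the same rate.
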